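# The Coverage of Sequential Predictive Conformal Inference Started from Leave-One-Out Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential predictive conformal inference (SPCI) learns serial dependence from leave-one-out (LOO) residuals and applies it to test residuals. We ask whether these two sequences have the same dependence, and what happens to coverage when they do not. For high-dimensional ridge regression on a mixing time series, we show that LOO residuals behave like test residuals passed through an explicit two-sided filter. When the limits are Gaussian and many lags are used, this filter alone determines coverage. With a linear quantile learner and any nontrivial filter, SPCI undercovers until more than half of its stored residuals have been replaced, and the constant one half is sharp. A consistent quantile forest with $w$ lags recovers after a fraction $e^{-Dw+o(w)}$, with $D$ explicit. Finally, when a random forest is fitted to the time index of i.i.d. Gaussian responses, the initial coverage of SPCI is of exact order $w^{-2}$.

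## 1 Introduction

Prediction intervals for a time series can often be shortened by using the serial dependence of forecast errors. SPCI (Xu and Xie, 2023) keeps the latest $T$ residuals in memory and regresses each on the $w$ residuals before it. To avoid data splitting, the memory is first filled with the LOO residuals of the training set, as in the earlier method EnbPI (Xu and Xie, 2021). The point predictor is then frozen, and each new test residual pushes out the oldest stored one.

A LOO residual is designed to imitate one test residual. SPCI needs $w+1$ consecutive LOO residuals to imitate $w+1$ consecutive test residuals, and there is reason to doubt that they do. The fit that omits time $s-1$ has seen $Y_s$. If $X_{s-1}$ resembles $X_s$, a large $Y_s$ pulls that fit up and the residual at time $s-1$ down. The regressors used by SPCI then contain part of the response, through a channel that is absent at test time.

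We compute the effect of this leak on coverage and the time it takes to disappear. Our contributions are as follows.

- We find the joint law of consecutive LOO residuals for ridge regression in proportional dimension, without assuming Gaussian data or a correct linear model (Proposition 1).
- We derive the limiting coverage of SPCI and sharp recovery times for linear and forest quantile learners (Theorems 1 and 2).
- We show that SPCI can start with coverage near zero while EnbPI is close to nominal. This happens for optimally tuned ridge regression (Corollary 1) and for a random forest on i.i.d. responses (Theorem 3).

### 1.1 Literature review

The guarantees for SPCI and its kernel variant (Lee et al., 2024) treat stored and test residuals as having one conditional law. The reservoir variant (Neglia et al., 2025) uses a disjoint calibration set. None of these analyses covers a change of dependence between LOO and test residuals.

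For exchangeable data, LOO intervals are approximately valid under stability (Barber et al., 2021; Steinberger and Leeb, 2023). Dependence is known to bias cross-validation (Altman, 1990), and deleting a block around each point is a classical remedy (Burman et al., 1994). Jiang et al. (2026) show that the jackknife can undercover on time series and prove coverage for a leave-a-window-out modification. Atanasov et al. (2024) give exact training and test risks of ridge regression for a linear model with separable Gaussian design.

### 1.2 Connection with related works

The last two papers are closest to this one. They concern a marginal quantile or a mean square, which corresponds to $w=0$ below. Our examples show that these quantities can be nearly right while SPCI fails.

Several ingredients are classical. Fitting and two-sided smoothing create artificial autocorrelation (Durbin and Watson, 1950; Hamilton, 2018). Interpolation errors of a stationary process have its inverse autocorrelations, a notion due to Cleveland (1972). The deletion identities we use appear in kriging (Dubrule, 1983; Ginsbourger and Schärer, 2021), and our two-point stability argument follows Rogers and Wagner (1978). To our knowledge, the coverage formulas and recovery thresholds are new.

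## 2 Problem setup

Let $\hat f$ be trained on $(X_s,Y_s)$, $s\in[T]:=\{1,\dots,T\}$, and let $\hat f_{-s}$ be its LOO version. The residuals are
$$
\hat\epsilon_s=Y_s-\hat f_{-s}(X_s)\quad(s\le T),\qquad \hat\epsilon_s=Y_s-\hat f(X_s)\quad(s>T).
$$
At time $t=T+k+1$, with $k\le T$, the memory holds $\hat\epsilon_{k+1},\dots,\hat\epsilon_{T+k}$. We let $T\to\infty$ with $k/T\to\theta\in[0,1]$, so $\theta$ is the fraction of the memory already replaced.

Write $V_s=(\hat\epsilon_s,\dots,\hat\epsilon_{s-w})$. Let $\widehat P_t$ be the empirical law of the $T-w$ vectors $V_s$ in memory, and call $x_t=(\hat\epsilon_{t-1},\dots,\hat\epsilon_{t-w})$ the query.

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. For a function $h$ on $[-\pi,\pi]$, let $\langle h\rangle$ be its average and $h_j$ its Fourier coefficients, and put $(h*\xi)_s=\sum_jh_j\xi_{s-j}$. A process with spectral density $S$ has variance $\langle S\rangle$. We write $W_2$ for the quadratic Wasserstein distance.

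## 3 Algorithms

A quantile learner turns $\widehat P_t$ and $x_t$ into a distribution function $\widehat F_t$ for $\hat\epsilon_t$, with quantiles $\widehat Q_t$. SPCI returns
$$
\widehat C_{t-1}(X_t)=\hat f(X_t)+\big[\widehat Q_t(\hat\beta),\ \widehat Q_t(1-\alpha+\hat\beta)\big],
$$
where $\hat\beta\in[0,\alpha]$ minimizes the width. We study the coverage $p_{T,w}=\mathbb P(Y_t\in\widehat C_{t-1}(X_t))$ for two learners.

### 3.1 Linear learner

Let $\hat a=(1,\hat a_1,\dots,\hat a_w)$ minimize $\int(a^\top v)^2\,d\widehat P_t(v)$. Take $\widehat F_t$ to be the empirical distribution of the errors $\hat a^\top V_s$, shifted by the forecast $-\sum_{j\ge1}\hat a_j\hat\epsilon_{t-j}$. For $w=0$ this is EnbPI.

### 3.2 Forest learner

In a quantile regression forest (Meinshausen, 2006), each tree places $x_t$ in a rectangular leaf. It returns the empirical distribution of the stored responses whose lags lie in that leaf, and $\widehat F_t$ is the average over trees. The splitting rule may depend on the data in any way, subject to Assumption 1 below.

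## 4 Theory

We first express coverage through the limiting laws of the two kinds of residuals. We then identify these laws for ridge regression and let the number of lags grow. All proofs are in Appendix A.

### 4.1 With a fixed number of lags

Suppose that
$$
W_2\big(\widehat P_t,\ \theta P_1+(1-\theta)P_0\big)\overset p\to0,\qquad V_t\Rightarrow P_1, \tag{1}
$$
where $P_i=N(0,\Sigma_i)$ and $\Sigma_i\succ0$. Thus $P_0$ describes LOO residuals and $P_1$ describes test residuals.

Let $\Delta_T$ be the largest discrepancy between $\widehat P_t$ and its limit over rectangles. Since the limit has a density, $\Delta_T\overset p\to0$.

**Assumption 1** (forest learner only). Uniformly over trees, the leaf containing $x_t$ has diameter $o_p(1)$, and $\Delta_T$ divided by that leaf's share of the stored vectors is $o_p(1)$.

For example, a grid whose mesh shrinks slowly enough satisfies this.

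For $R>0$, define $\mathcal C(\theta,R)=2\Phi(q)-1$, where $q>0$ solves
$$
\theta\,\Phi(q)+(1-\theta)\,\Phi(q\sqrt R)=1-\alpha/2. \tag{2}
$$
In particular, $\mathcal C(0,R)=2\Phi(z/\sqrt R)-1$. For $\theta<1$, the difference $\mathcal C(\theta,R)-(1-\alpha)$ has the sign of $1-R$.

**Lemma 1.** *Assume (1). Let $a$ minimize $a^\top(\theta\Sigma_1+(1-\theta)\Sigma_0)a$ subject to $a_0=1$. Put $v_i=a^\top\Sigma_ia$ and $R_w(\theta)=v_1/v_0$. For the linear learner,*
$$
p_{T,w}\to\mathcal C(\theta,R_w(\theta)).
$$
*If $\theta=0$, the same holds for the forest learner under Assumption 1, and both widths tend to $2z\sqrt{v_0}$ in probability.*

### 4.2 Under filtered residuals

Consider ridge regression with $X_s\in\mathbb R^d$ and a fixed $\lambda>0$:
$$
\hat f(x)=x^\top\hat b,\qquad \hat b=A\sum_{s\le T}X_sY_s,\qquad A=\Big(\lambda TI+\sum_{s\le T}X_sX_s^\top\Big)^{-1}.
$$
Fits with deleted observations keep the penalty $\lambda T$. With $\Gamma_j=\mathbb E[X_0X_j^\top]$, define
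$$
c_T(\omega)=1+\sum_{j\in\mathbb Z}\operatorname{tr}(A\Gamma_j)e^{ij\omega},\qquad u_T=\frac{1/c_T}{\langle1/c_T\rangle}.
$$
Given the training data, let $\xi$ be the residual process of $\hat f$ on an independent copy of the series. Let $P_{1,T}$ be the law of $(\xi_0,\dots,\xi_{-w})$, and let $P_{0,T}$ be the corresponding law for $u_T*\xi$.

**Proposition 1** (LOO residuals are filtered test residuals). *Under Assumptions 3–5 of Appendix A, $c_T$ is even and lies between $1$ and a constant. If $2\ell\le k\le T$, where $\ell$ is the mixing lag, then for every $w$,*
$$
W_2\big(\widehat P_t,\ \theta P_{1,T}+(1-\theta)P_{0,T}\big)\overset p\to0,
$$
*and the law of $V_t$ is within $o(1)$ of $\mathbb EP_{1,T}$ in total variation. If each training residual is instead computed after deleting all observations within $3\ell$ steps of it, the same holds with $u_T$ replaced by $1$.*

The assumptions have the following content.

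- Assumption 3 asks for stationarity, $d=O(T)$, bounded fourth moments and summable feature autocovariances. It imposes no regression model.
- Assumption 4 asks that quadratic forms in the features concentrate.
- Assumption 5 asks that the series mix at a lag $\ell=o(T^{1/5})$.

If $c_T$ converges and the law of $\xi$ has a Gaussian limit with continuous positive spectral density, Proposition 1 gives the following condition. Section 5.1 verifies it in an explicit model.

**Assumption 2.** There are continuous, even, strictly positive functions $S$ and $u$, with $\langle u\rangle=1$, such that (1) holds for every $w$ and $\theta$, for $k$ beyond a burn-in of length $o(T)$. The laws $P_1$ and $P_0$ are those of stationary Gaussian processes with spectral densities $S$ and $Su^2$.

**Theorem 1** (Coverage with the linear learner). *Under Assumption 2, put $m_\theta=\theta+(1-\theta)u^2$. Then*
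$$
\lim_{w\to\infty}\lim_{T\to\infty}p_{T,w}=\mathcal C(\theta,R(\theta)),\qquad R(\theta)=\frac{\langle1/m_\theta\rangle}{\langle u^2/m_\theta\rangle}.
$$
*If $u\not\equiv1$, there is a number $\theta^*\in(\tfrac12,1)$ such that this limit is below $1-\alpha$ for $0\le\theta<\theta^*$ and above $1-\alpha$ for $\theta^*<\theta<1$. Moreover, $\theta^*\to\tfrac34$ as $\|u-1\|_\infty\to0$.*

The initial coverage is therefore $2\Phi\big(z/\sqrt{\langle u^{-2}\rangle}\big)-1$. The forest learner starts from the same value. It recovers sooner, because it can learn to tell the two kinds of residuals apart.

**Theorem 2** (Coverage with the forest learner). *Under Assumptions 1 and 2, with $u\not\equiv1$, put*
$$
D=\tfrac12\big\langle u^{-2}-1+\log u^2\big\rangle>0 .
$$
*Let $\theta=e^{-Lw}$ with $L\in(0,\infty]$. As $w\to\infty$, both $\liminf_Tp_{T,w}$ and $\limsup_Tp_{T,w}$ tend to $1-\alpha$ if $L<D$, and to $\mathcal C(0,\langle u^{-2}\rangle)<1-\alpha$ if $L>D$.*

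### 4.3 Implications of results

*The design determines the error.* Neither $R(\theta)$ nor $D$ involves $S$. For ridge regression they depend only on the features and the penalty. The signal and the autocorrelation of the noise drop out.

*Duration.* Equation (2) bounds the limiting miscoverage of the linear learner by $\alpha/\theta$, so severe failures occur early. Some undercoverage lasts until $\theta^*>1/2$. An 80/20 split, as used by Xu and Xie (2023), reaches only $\theta=1/4$. Refitting the predictor and recomputing the LOO residuals resets $\theta$ to zero.

*When there is no error.* If $d=o(T)$ or the features are serially uncorrelated, then $u=1$. Deleting a two-sided block also gives $u=1$, by Proposition 1. Lemma 1 then gives the linear learner nominal coverage for every $w$ and $\theta$.

*Scope.* The coverage formulas need Gaussian limits, and $T$ tends to infinity before $w$ does. Theorem 2 describes forests that resolve all $w$ lags, which shallow forests do not. We make no claim about the data sets used in earlier work.

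## 5 Examples

The numbers below are evaluations of limiting formulas at $\alpha=0.1$.

### 5.1 Optimally tuned ridge regression

Let the coordinates of $X_s$ be independent copies of a centered Gaussian AR(1) or finite moving-average process. Assume its spectral density $h$ is nonconstant and $\langle h\rangle=1$. Let $d/T\to\psi\in(0,\infty)$, and let $Y_s$ equal $X_s^\top b$ plus i.i.d. $N(0,\sigma^2)$ noise. Draw $b\sim N(0,\sigma^2I/(\lambda T))$, with $b$, the features and the noise independent. Then $\hat b$ is the posterior mean.

**Corollary 1.** *Let $\kappa>0$ solve $\langle(1+\kappa h)^{-1}\rangle=1-\psi+\lambda\kappa$, and put $c=1+\kappa h$.*

*(a) Assumption 2 holds with $S=\sigma^2c$ and $u=c^{-1}/\langle c^{-1}\rangle$. Hence the LOO spectral density is proportional to $1/S$.*

*(b) At $\theta=0$, the limiting coverage is below $1-\alpha$ for every $w$. If SPCI has $\chi$ times the limiting width of EnbPI, then $\chi\le1$ and the limiting coverage is at most $2\Phi(\chi^2z)-1$.*

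*(c) For AR(1) features with coefficient $\phi$,*
$$
R_0(0)\le1+\kappa,\qquad R(0)\ge\frac{\kappa^2}{(1+\kappa)^2}\cdot\frac{1+\phi^2}{1-\phi^2}.
$$

*(d) The infimum of $\theta^*$ over these models is $1/2$.*

Every $\kappa>0$ occurs for some $\psi$. Taking $\kappa$ small and then $\phi$ near one therefore makes EnbPI nearly valid and sends the initial coverage of SPCI with many lags to zero. For $\kappa=0.5$ and $\phi=0.9$, the two initial coverages are $0.855$ and $0.646$.

### 5.2 A random forest on independent responses

Let $Y_s$ be i.i.d. $N(\mu,\sigma^2)$, and let the only feature be $X_s=s$. Let $\hat f$ average fully grown trees over all bootstrap samples (Breiman, 2001). As in EnbPI, $\hat f_{-s}$ averages over the samples that omit $s$. Splits are at midpoints, and a query on a split goes to either side with probability $1/2$.

**Theorem 3.** *Let $w\le k=o(T)$ and $\nu=e^{-2}$. For the linear learner, and for the forest learner under Assumption 1, $p_w=\lim_Tp_{T,w}$ exists and*
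$$
p_w\sim\frac{6(1+\nu)}{(1-\nu)^2}\sqrt{\frac{2}{\pi\tanh(1/2)}}\ \frac{z}{w^2}\qquad(w\to\infty).
$$

Here EnbPI has coverage $p_0\approx0.89$. One lag gives $p_1\approx0.68$, and $p_w$ behaves like $17.6/w^2$ for large $w$.

## 6 Conclusions

LOO residuals can have nearly the right marginal law and the wrong serial dependence. When they are a filtered version of the test residuals, the filter determines both how much SPCI undercovers and for how long. Two-sided block deletion removes the problem for ridge regression. Forests with several features remain open, as do autoregressions whose order is proportional to $T$, which Assumptions 3 and 5 exclude.

## A Proof

The first lemma deals with the choice of $\hat\beta$.

**Lemma 2.** *Let $F$ have an even density that is strictly decreasing on $[0,\infty)$, and let $F(h)=1-\alpha/2$. If distribution functions $F_n$ converge uniformly to $F$, the endpoints of their shortest intervals $[Q_n(\beta),Q_n(1-\alpha+\beta)]$ converge to $-h$ and $h$.*

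*Proof.* Comparison with $\beta=\alpha/2$ shows that the lengths are at most $2h+o(1)$. The intervals have $F$-mass at least $1-\alpha-o(1)$, so their endpoints are bounded. Every limit interval has length at most $2h$ and mass at least $1-\alpha$. Only $[-h,h]$ has both properties. ∎

**Proof of Lemma 1.** Convergence in $W_2$ gives convergence of second moments, so $\hat a\overset p\to a$. The empirical law of $\hat a^\top V_s$ therefore converges to $\theta N(0,v_1)+(1-\theta)N(0,v_0)$. The $1-\alpha/2$ quantile of this mixture is $q\sqrt{v_1}$, with $q$ given by (2) at $R=v_1/v_0$. By Lemma 2, coverage is the event that $\hat a^\top V_t$ lies in an interval whose endpoints tend to $\pm q\sqrt{v_1}$. Since $\hat a^\top V_t\Rightarrow N(0,v_1)$, the claims for the linear learner follow.

For the forest, let $F_\theta(y\mid x)$ be the conditional distribution function of the first coordinate under $\theta P_1+(1-\theta)P_0$. Consider a leaf with share $\eta>\Delta_T$ of the stored vectors. Its empirical distribution function is a ratio of two rectangle masses. It is therefore within $2\Delta_T/\eta$ of the limiting ratio, which is an average of $F_\theta(y\mid x)$ over the leaf. The map $x\mapsto F_\theta(\cdot\mid x)$ is continuous in the supremum norm, and $x_t$ is tight. Assumption 1 thus gives, for every $\theta$,
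$$
\sup_y|\widehat F_t(y)-F_\theta(y\mid x_t)|\overset p\to0. \tag{3}
$$
For $\theta=0$, the conditional law is normal with mean $-\sum_{j\ge1}a_j\hat\epsilon_{t-j}$ and variance $v_0$. Apply Lemma 2 after centering. ∎

We now state the assumptions of Proposition 1. The law of $Z_s=(X_s,Y_s)$ may depend on $T$. The constant $K$ and the summable sequence $\gamma_j=\gamma_{-j}$ do not. Matrix norms are operator norms unless marked otherwise.

**Assumption 3.** The series $(Z_s)_{s\in\mathbb Z}$ is stationary, $d\le KT$, $\|\Gamma_j\|\le\gamma_j$, and $\mathbb E(v^\top Z_0)^4\le K\|v\|^4$ for all $v$.

**Assumption 4.** For every $j$ and every symmetric matrix $M$,
$$
\mathbb E|X_0^\top MX_j-\operatorname{tr}(M\Gamma_j)|^4\le KT^2\|M\|^4 .
$$

**Assumption 5.** There are integers $\ell\to\infty$, with $\ell=o(T^{1/5})$, such that the joint law of $(Z_s)_{s\le0}$ and $(Z_s)_{s\ge\ell}$ is within $\beta_T=o(1/T)$ of the product of their laws in total variation.

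Take at most five time intervals at mutual distance at least $\ell$, and sort them into groups. By repeated use of Assumption 5, treating the groups as independent changes probabilities by at most $8\beta_T$. We call this *decoupling*.

**Proof of Proposition 1.** Constants $K'$ depend only on $K$, $\lambda$ and $(\gamma_j)$. Write $c=c_T$ and $g=1/c$.

The matrix $\sum_j\Gamma_je^{ij\omega}$ is positive semidefinite, $\Gamma_{-j}=\Gamma_j^\top$, and $0\prec A\preceq I/(\lambda T)$. Hence $c$ is even, $c\ge1$, and $|c_j-\mathbf 1\{j=0\}|\le K'\gamma_j$. These conditions define a compact set of continuous functions. The Fejér means $g^N$ of degree $N$ therefore satisfy
$$
\|1-cg^N\|_\infty\le\varepsilon_N,\qquad\|g^N\|_\infty\le1,\qquad g^N_0=g_0,
$$
for a deterministic sequence $\varepsilon_N\to0$.

Let $X$ and $y$ be the training design and response. Put $G=I-XAX^\top$ and $\rho=Gy$, so that $0\preceq G\preceq I$ and $\|\rho\|\le\|y\|$. For $B\subset[T]$, let $A_{-B}$ and $\hat b_{-B}$ be computed without the rows in $B$, and put $C_B=I+X_BA_{-B}X_B^\top$. The Woodbury formula and the normal equations give
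$$
G_{BB}=C_B^{-1},\qquad \hat b-\hat b_{-B}=A_{-B}X_B^\top\rho_B,\qquad y_B-X_B\hat b_{-B}=C_B\rho_B. \tag{4}
$$
In particular, $\hat\epsilon_s=\rho_s/G_{ss}$ for $s\le T$. Define the block-deleted residuals
$$
r_s=Y_s-X_s^\top\hat b_{-B(s)},\qquad B(s)=\{i\in[T]:|i-s|\le3\ell\}.
$$

*1) The block-deleted residuals imitate $\xi$.* Comparing the ridge objective with its value at zero gives $\|\hat b_{-B}\|^2\le\|y\|^2/(\lambda T)$. After decoupling, $\mathbb Er_s^4\le K'$. Markov's inequality for the variables $\min(r_s^4,MT)$ then gives
$$
\mathbb P\Big(\sum_sr_s^4\ge MT\Big)\le K'/M+8T\beta_T .
$$
So the empirical fourth moment of $r$ is $O_p(1)$. The conditional fourth moment of $\xi$ is also $O_p(1)$.

Fix a window length $n$, a bounded Lipschitz function $\varphi$ on $\mathbb R^n$, and an interval $J\subset[T]$ of length proportional to $T$. Let $\Pi(b)$ be the mean of $\varphi$ on $n$ consecutive values of $Y_s-X_s^\top b$. By Assumption 3, $\Pi$ is Lipschitz uniformly in $T$.

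Choose two windows in $J$ independently and uniformly, and let $B^*$ consist of the training indices within $4\ell$ of either. Let $B$ be $B^*$, or $B(s)$ for an index $s$ in one of the windows. Each index belongs to $B$ with probability $O(\ell/T)$, independently of the data. Thus $\mathbb E\|\rho_B\|^2=O(\ell)$ and $\mathbb E\|X_B\|_F^2=O(\ell T)$, and (4) gives
$$
\mathbb E\|\hat b-\hat b_{-B}\|=O(\ell/\sqrt T)\to0 .
$$
The vector $\hat b_{-B(s)}-\hat b_{-B^*}$ depends only on data outside $B(s)$. By decoupling, $r_s=Y_s-X_s^\top\hat b_{-B^*}+o_p(1)$ on both windows.

Now average $\varphi(\text{window of }r)-\Pi(\hat b)$ over $J$. The mean square of this average is the expected product of its terms at the two random windows. Up to $o(1)$, every fitted vector in that product can be replaced by $\hat b_{-B^*}$. With probability tending to one, the windows are more than $8\ell$ apart. Decoupling them from each other and from the data outside $B^*$ makes the expected product zero. Hence the average tends to zero in probability.

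Laws with bounded fourth moments form a $W_2$-compact set, whose topology is generated by countably many such $\varphi$. The empirical window law of $r$ over $J$ is therefore within $o_p(1)$ in $W_2$ of the window law of $\xi$.

*2) The central rows of $C_{B(s)}$ are nearly Toeplitz.* Fix $N$, and take $T$ large enough that $\ell\ge N$. Read entries outside $B(s)$ as zero. We claim that for all $s,i,j\in[T]$ with $|i-s|\le N$,
$$
|C_{B(s)}(i,j)-c_{i-j}|\le\eta_T\mathbf 1\{|j-s|\le3\ell\}+K'\gamma_{i-j}\mathbf 1\{|i-j|\ge\ell\}, \tag{5}
$$
where $\ell\eta_T\overset p\to0$. Write $B=B(s)$.

For $|j-s|\le2\ell$, decouple the indices within $2\ell$ of $s$ from those outside $B$. By Assumption 4, $X_i^\top A_{-B}X_j-\operatorname{tr}(A_{-B}\Gamma_{i-j})$ then has fourth moment $O(T^{-2})$. Replacing $A_{-B}$ by $A$ in the trace costs $O(\ell/T)$, since their difference has rank at most $|B|$ and norm at most $1/(\lambda T)$.

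For $|j-s|>2\ell$, the last term of (5) bounds $|c_{i-j}|$. If also $j\in B$, decouple the indices within $\ell$ of $s$ from those beyond $2\ell$. Assumption 3 then gives
$$
\mathbb E(X_i^\top A_{-B}X_j)^4\le K\,\mathbb E\|X_j\|^4/(\lambda T)^4=O(T^{-2}).
$$

There are $O(\ell T)$ random terms in all, and two decouplings for each $s$. The probability that some term exceeds $\varepsilon/\ell$ is $O(\varepsilon^{-4}\ell^5/T+T\beta_T)\to0$. This proves (5). Put
$$
\delta_T=(6\ell+1)\eta_T+K'\sum_{|j|\ge\ell}\gamma_j\overset p\to0 .
$$

*3) Inverting the filter.* Let $\mathcal T(c)\succeq I$ be the $T\times T$ Toeplitz matrix of $c$. By (4), $r_s=\sum_jC_{B(s)}(s,j)\rho_j$. By (5), the matrix in this relation differs from $\mathcal T(c)$ by one whose absolute row and column sums are at most $\delta_T$. Hence $\|r-\mathcal T(c)\rho\|\le\delta_T\|y\|$.

Let $r^\circ$ equal $r$ on $(N,T-N]$ and zero elsewhere. Step 1 gives $\|r-r^\circ\|=o_p(\sqrt T)$. Since $g^N*r^\circ$ is supported in $[T]$, we have $\mathcal T(c)(g^N*r^\circ)=\mathcal T(cg^N)r^\circ$. Therefore
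$$
\|\rho-g^N*r^\circ\|\le\varepsilon_N\|r\|+o_p(\sqrt T). \tag{6}
$$

For $N<s\le T-N$, put $v_i=g^N_{i-s}$. By (5) and Parseval's identity, $C_{B(s)}v$ is within $\varepsilon_N+(2N+1)\delta_T$ of the unit vector at $s$. Since $C_{B(s)}\succeq I$, the first identity in (4) gives
$$
|G_{ss}-g_0|\le\varepsilon_N+(2N+1)\delta_T. \tag{7}
$$

We have $1/g_0\le K'$. By Assumption 4 with $M=I$, we also have $1/G_{ss}\le1+\|X_s\|^2/(\lambda T)\le K'$ for all $s$, with probability tending to one. Use (7) in the interior, and bound the $2N$ end entries of $\rho$ by (6). With $u^N=g^N/g_0$, this yields
$$
\|(\hat\epsilon_s)_{s\le T}-u^N*r^\circ\|\le K'\varepsilon_N(\|r\|+\|y\|)+o_p(\sqrt T). \tag{8}
$$

Away from the ends, a window of $u^N*r^\circ$ is a bounded linear image of a longer window of $r$. By Step 1, its empirical law over $J$ is within $o_p(1)$ of the window law of $u^N*\xi$. Also $\|u^N-u_T\|_\infty\le K'\varepsilon_N$ and $\|r\|+\|y\|=O_p(\sqrt T)$. Letting $N\to\infty$ after $T\to\infty$ shows that the empirical law of the LOO windows over $J$ is within $o_p(1)$ of $P_{0,T}$ in $W_2$.

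By (8) and the fourth-moment bound, any $o(T)$ of the LOO residuals have sum of squares $o_p(T)$. The same holds for $\rho$, since $|\rho_s|\le|\hat\epsilon_s|$.

*4) The test residuals.* Decouple the observations after time $T+\ell$ from the training data. Their residuals then have the conditional law of $\xi$, which proves the claim about $V_t$. A bounded window function averaged over them has conditional variance $O(\ell/k+\beta_T)$. If $\theta>0$, their empirical window law is thus within $o_p(1)$ of $P_{1,T}$, as in Step 1. If $\theta=0$, their sum of squares is $o_p(T)$.

It remains to treat the set $B'$ of the first $\ell$ test indices. Let $B$ be the last $\ell$ training indices. By (4), the residual vector on $B'$ is
$$
(y_{B'}-X_{B'}\hat b_{-B})-X_{B'}A_{-B}X_B^\top\rho_B .
$$
The first term has squared norm $O_p(\ell)$ by decoupling. Assumption 4 with $M=I$ gives
$$
\|X_BX_B^\top\|\le d\sum_j\gamma_j+O_p(\ell\sqrt T)=O_p(T),
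$$
and likewise for $B'$. The second term therefore has norm $O_p(\|\rho_B\|)=o_p(\sqrt T)$.

Windows that number $o(T)$ and have total squared norm $o_p(T)$ do not affect the $W_2$ approximation. Combining the LOO and test parts of the memory proves the proposition. For block-deleted residuals, use Step 1 in place of Step 3 for the training part. ∎

We next recall a fact from prediction theory (Brockwell and Davis, 1991, Chapter 5). Let $W$ be a bounded spectral density with $\langle\log W\rangle>-\infty$. Let $a(\omega)=\sum_{j=0}^wa_je^{ij\omega}$ minimize $\langle|a|^2W\rangle$ subject to $a_0=1$. The finite-past prediction error converges in mean square to the innovation, which is white noise with variance given by Kolmogorov's formula. Hence
$$
|a|^2W\to\exp\langle\log W\rangle\quad\text{in }L^1\text{ as }w\to\infty. \tag{9}
$$

**Proof of Theorem 1.** In Lemma 1, $a$ is the minimizer for $W=Sm_\theta$, and
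$$
v_1=\langle|a|^2W/m_\theta\rangle,\qquad v_0=\langle|a|^2Wu^2/m_\theta\rangle .
$$
The functions $1/m_\theta$ and $u^2/m_\theta$ are bounded, so (9) gives $R_w(\theta)\to R(\theta)$. Continuity of $\mathcal C$ gives the formula.

The sign of $R(\theta)-1$ is the sign of $H(\theta)=\langle(1-u^2)/m_\theta\rangle$. If $u\not\equiv1$, then
$$
H'(\theta)=-\big\langle(1-u^2)^2/m_\theta^2\big\rangle<0,\qquad H(1)=-\langle(u-1)^2\rangle<0 .
$$
Since $\langle u-1\rangle=0$ and $u>0$,
$$
H(\tfrac12)=2\Big\langle\frac{1-u^2}{1+u^2}+u-1\Big\rangle=2\Big\langle\frac{u(1-u)^2}{1+u^2}\Big\rangle>0 .
$$
So $H$ has a unique zero $\theta^*$, and it lies in $(\frac12,1)$.

Finally, Taylor expansion at $u=1$ gives, uniformly in $\theta$,
$$
H(\theta)=\langle(u-1)^2\rangle\big(3-4\theta+O(\|u-1\|_\infty)\big).
$$
Hence $\theta^*\to3/4$ as $\|u-1\|_\infty\to0$. ∎

**Proof of Theorem 2.** Let $f_i$ be the density of the $w$ lags under $P_i$. The limit in (3) is
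$$
F_\theta(\cdot\mid x)=\pi(x)F_1(\cdot\mid x)+(1-\pi(x))F_0(\cdot\mid x),\qquad \frac{\pi(x)}{1-\pi(x)}=\frac{\theta}{1-\theta}\,\frac{f_1(x)}{f_0(x)}.
$$
Let $\sigma_{i,j}^2$ be the prediction variance with $j$ lags under $P_i$. The chain rule gives
$$
\mathbb E_{P_1}\log\frac{f_1}{f_0}=\frac12\sum_{j=0}^{w-1}\Big(R_j(0)-1+\log\frac{\sigma_{0,j}^2}{\sigma_{1,j}^2}\Big)=w(D+o(1)),
$$
where the last step uses (9). The log-likelihood ratio is a constant plus a Gaussian quadratic form. Its variance is $O(w)$, because both spectral densities are bounded above and away from zero.

Thus, in $P_1$-probability, $\pi\to1$ if $L<D$ and $\pi\to0$ if $L>D$. Call this limit $i$. By (3), $\widehat F_t$ approaches the normal law $F_i(\cdot\mid x_t)$ uniformly, in probability, as first $T$ and then $w$ tend to infinity.

Standardize by the mean and standard deviation of that law. By Lemma 2, the standardized interval tends to $[-z,z]$. As $T\to\infty$, the standardized test residual tends to $N(0,1)$ if $i=1$ and to $N(0,R_w(0))$ if $i=0$. Since $R_w(0)\to\langle u^{-2}\rangle$, the theorem follows. ∎

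**Proof of Corollary 1.** (a) Condition on $b$, whose norm is bounded with probability tending to one. Assumption 3 is immediate. The quadratic form in Assumption 4 has variance at most $2d\|M\|^2$, and Gaussian hypercontractivity bounds its fourth moment.

Assumption 5 holds with $\ell=\lceil\log^2T\rceil$. This is clear for moving averages. For AR(1) features, the mutual information across a gap $\ell$ is $-\frac d2\log(1-\phi^{2\ell})$, and Pinsker's inequality applies.

Here $c_T=1+\kappa_Th$ with $\kappa_T=\operatorname{tr}A$. We also have $T^{-1}\operatorname{tr}G=1-d/T+\lambda\kappa_T$. By (7), this differs from $\langle(1+\kappa_Th)^{-1}\rangle$ by $o_p(1)$. Monotonicity gives $\kappa_T\overset p\to\kappa$, the usual Marchenko–Pastur fixed point.

The posterior of $b$ is $N(\hat b,\sigma^2A)$ and $\operatorname{tr}A^2=O(1/T)$, so $\|\hat b-b\|^2\overset p\to\sigma^2\kappa$. The process $\xi$ is Gaussian with spectral density $\sigma^2+\|\hat b-b\|^2h$, which tends to $\sigma^2c$. Proposition 1 now gives (a).

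(b) Put $g_0=\langle1/c\rangle$. Then $v_1=\sigma^2\langle|a|^2c\rangle$ and $v_0=\sigma^2g_0^{-2}\langle|a|^2/c\rangle$. For EnbPI, $v_0=\sigma^2/g_0$. So in general $v_0=\chi^2\sigma^2/g_0$, and $\chi\le1$ because $a$ minimizes $v_0$. The Cauchy–Schwarz inequality is strict for nonconstant $c$, and gives
$$
v_0v_1>\sigma^4g_0^{-2}\langle|a|^2\rangle^2\ge(\sigma^2/g_0)^2 .
$$
Hence $R_w(0)>\chi^{-4}$.

(c) We have $R_0(0)=g_0(1+\kappa)$ and $R(0)=g_0^2\langle c^2\rangle$. Now use $(1+\kappa)^{-1}\le g_0\le1$ and $\langle h^2\rangle=(1+\phi^2)/(1-\phi^2)$.

(d) Fix $\theta\in(\frac12,1)$. For $u=(1-\eta)^{-1}\mathbf 1\{|\omega|>\eta\pi\}$, we have $H(\theta)=\eta(1/\theta-2)+O(\eta^2)$, which is negative for small $\eta$. Choose nonnegative even trigonometric polynomials tending to infinity on $|\omega|<\eta\pi$ and to zero on $|\omega|>\eta\pi$. By the Fejér–Riesz theorem, each equals $\kappa h$ for one of our models. Their filters converge boundedly almost everywhere to this $u$, so eventually $H(\theta)<0$ and $\theta^*<\theta$. ∎

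**Proof of Theorem 3.** We may take $\mu=0$ and $\sigma=1$.

*1) The two residual laws.* A fully grown tree on one feature predicts the response of the nearest in-bag point. The forest is therefore a bagged nearest-neighbor rule (cf. Biau and Devroye, 2010).

Given that $s$ is omitted, any $n$ other indices are all omitted with probability $(1-n/(T-1))^T$. This is at most $e^{-n}$ and tends to $e^{-n}$. So for $j\ne0$, the weight of $Y_{s+j}$ in $\hat f_{-s}(s)$ is at most $e^{1-|j|}$. Uniformly over $s$ more than $|j|$ steps from both ends, it tends to $\frac12(1-\nu)\nu^{|j|-1}$.

Extend $Y$ to an i.i.d. sequence on $\mathbb Z$ and put $\zeta=e^{i\omega}$. Dominated convergence gives $T^{-1}\sum_{s\le T}\mathbb E(\hat\epsilon_s-(u*Y)_s)^2\to0$, where
$$
u=1-(1-\nu)\sum_{j\ge1}\nu^{j-1}\cos j\omega=\frac{1+\nu}{2}\,\frac{|1-\zeta|^2}{|1-\nu\zeta|^2}.
$$

At every test time, a tree predicts its last in-bag response. The weight of $Y_{T-j}$ in $\hat f$ is at most $e^{-j}$ and tends to $(1-e^{-1})e^{-j}$. The limiting squared weights sum to $\tanh\frac12$, and this prediction is independent of the test responses.

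The $k=o(T)$ stored test residuals have sum of squares $o_p(T)$. By the ergodic theorem, (1) holds with $\theta=0$, with $\Sigma_0$ the Toeplitz matrix of $u^2$, and with $\Sigma_1=I+\tanh(\frac12)\mathbf 1\mathbf 1^\top$. Lemma 1 gives
$$
p_w=2\Phi\big(z/\sqrt{R_w(0)}\big)-1,\qquad R_w(0)=\frac{\sum_ja_j^2+\tanh(\frac12)\big(\sum_ja_j\big)^2}{\langle|a|^2u^2\rangle}. \tag{10}
$$
By (9), the denominator tends to $(1+\nu)^2/4$.

*2) The learned coefficients.* Write $a/|1-\nu\zeta|^4=\sum_{j\in\mathbb Z}y_j\zeta^j$. The normal equations say that the Fourier coefficients of $au^2$ vanish at $1,\dots,w$. That is,
$$
y_{j-2}-4y_{j-1}+6y_j-4y_{j+1}+y_{j+2}=0\qquad(1\le j\le w).
$$
Hence $y_j=w\,P(j/w)$ for $-1\le j\le w+2$, where $P$ is a polynomial of degree at most three that depends on $w$.

The function $a/(1-\nu\bar\zeta)^2$ has no frequency above $w$. The function $a/(1-\nu\zeta)^2$ has no negative frequency and has constant term one. Therefore
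$$
\begin{aligned}
y_j-2\nu y_{j-1}+\nu^2y_{j-2}&=0&&(j>w),\\
y_j-2\nu y_{j+1}+\nu^2y_{j+2}&=\mathbf 1\{j=0\}&&(j\le0).
\end{aligned} \tag{11}
$$
Take the equations at $j=w+1$ and $j=-1$, divided by $w$. Take also the difference of those at $w+2$ and $w+1$, and the difference of those at $0$ and $-1$. These four linear conditions on $P$ converge to the nonsingular system
$$
P(1)=P(0)=P'(1)=0,\qquad(1-\nu)^2P'(0)=1 .
$$
So $P(x)\to(1-\nu)^{-2}x(1-x)^2$.

Outside $[-1,w+2]$, the recurrences (11) show that $y_j$ decays geometrically from size $O(w)$. Consequently
$$
\sum_ja_j=(1-\nu)^4\sum_jy_j\sim\frac{(1-\nu)^2w^2}{12},\qquad\sum_ja_j^2\le(1+\nu)^8\sum_jy_j^2=O(w^3).
$$
Substituting into (10), and using $2\Phi(x)-1\sim x\sqrt{2/\pi}$ as $x\to0$, completes the proof. ∎
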